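# Tight Length Bounds and a Terminating Learning Algorithm for the $\mathcal{ALC}$ Description Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept learners based on refinement operators find a correct concept if one exists, but they cannot tell when to give up. We determine how far they have to search. Given an $\mathcal{ALC}$ knowledge base and a finite vocabulary containing all its concept and role names, the task is to find an $\mathcal{ALC}$ concept over this vocabulary that is entailed for all positive examples and for no negative one. We show that a solvable problem of $N$ bits has a solution of length $2^{O(N)}$, and that length $2^{\Omega(N)}$ can be necessary. This yields a refinement algorithm that terminates on every input and returns a shortest solution in negation normal form whenever there is a solution. Deciding solvability is NExpTime-complete, even for a fixed TBox. It is $\Sigma_2^p$-complete if the TBox is empty and the ABox contains no complex concepts.

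## 1 Introduction

Ontologies are expensive to write, and learning class definitions from examples is one way to support their authors. Lehmann and Hitzler [11] gave such a learning algorithm for the description logic $\mathcal{ALC}$. It searches the concepts over a finite vocabulary with a refinement operator. Their correctness result [11, Proposition 5] states that the search ends with a solution, provided that a solution exists.

This guarantee is one-sided. On an unsolvable problem the algorithm runs forever, and on a solvable one there is no bound on the length of the concepts it has to inspect. Later work decided solvability in two neighbouring settings: when solutions may use arbitrarily many fresh *helper symbols* [5], and when knowledge base and solution are written in $\mathcal{ALCI}$, which has inverse roles [9]. Both changes alter which problems are solvable. We know of no published decision procedure or length bound for the original problem.

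We study that problem, for $\mathcal{ALC}$ knowledge bases and vocabularies that contain all their concept and role names. Our contributions are:

1. a proof that shortest solutions have worst-case length $2^{\Theta(N)}$, where $N$ is the length of the input in bits (Theorem 1)
2. a refinement algorithm that always terminates, and either returns a shortest solution in negation normal form or correctly reports that there is no solution (Theorem 2)
3. the exact complexity of deciding solvability: NExpTime-complete, even for a fixed TBox, and $\Sigma_2^p$-complete for the empty TBox and ABoxes without complex concepts (Theorem 3)

The result for a fixed TBox contrasts with the setting with helper symbols, where the data complexity is only PSpace [9].

Section 2 fixes notation. Section 3 proves the length bounds, and Section 4 turns them into a learning algorithm. Section 5 settles the complexity. Related work is discussed in Section 6, and Section 7 concludes.

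## 2 Preliminaries

### 2.1 Description Logics

A *vocabulary* consists of finite sets $N_C$ of concept names and $N_R$ of role names. Concepts are built from it with $\top,\bot,\neg,\sqcap,\sqcup,\exists,\forall$ and have the usual semantics [1]. The *length* $|C|$ counts the names, constants, connectives and quantifiers in $C$. We write $C\to D$ for $\neg C\sqcup D$. For a role word $w=r_1\dots r_j$ we write $\exists w.C$ for $\exists r_1.\cdots\exists r_j.C$, and likewise $\forall w.C$.

A knowledge base $\mathcal K=(\mathcal T,\mathcal A)$ consists of a finite TBox of concept inclusions and a finite ABox of assertions $C(a)$ and $r(a,b)$. The ABox is *atomic* if each such $C$ is a concept name. We do not assume unique names; in $\mathcal{ALC}$ this has no effect on which assertions $C(a)$ are entailed.

We view an interpretation $\mathcal I$ as a directed graph. The set of *edges* of an element $x$ is $\mathrm{out}(x)=\{(r,y)\mid (x,y)\in r^{\mathcal I}\}$. A *$w$-successor* of $x$ is the end of a path from $x$ with role word $w$. A concept *distinguishes $x$ from $y$* if it holds at $x$ and fails at $y$. Bisimulations always refer to the whole vocabulary. An interpretation is *reduced* if no two of its elements are bisimilar. We use the following standard facts [1,8].

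- **(S1)** Bisimilar elements satisfy the same concepts. In finite interpretations the converse holds.
- **(S2)** The quotient of $\mathcal I$ by bisimilarity is reduced, and each element is bisimilar to its class. Hence the quotient of a model of $\mathcal K$ is a model of $\mathcal K$. Bisimilarity on finite interpretations is decidable in polynomial time.
- **(S3)** If $\mathcal K\not\models C(b)$, then $b^{\mathcal I}\notin C^{\mathcal I}$ for some finite model $\mathcal I$ of $\mathcal K$. Consistency and instance checking are in ExpTime.

When speaking of subconcepts of $\mathcal K$, we read $\forall r.C$ as $\neg\exists r.\neg C$. Let $\mathrm{cl}$ consist of these subconcepts and of $N_C$. The *type* of an element $x$ in a model $\mathcal I$ of $\mathcal T$ is $\mathrm{tp}(x)=\{C\in\mathrm{cl}\mid x\in C^{\mathcal I}\}$. Only sets arising in this way are called types. For a type $t$, let $\hat t$ be the conjunction of the members of $t$ and the negations of the other members of $\mathrm{cl}$.

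An $r$-edge from type $t$ to type $t'$ is *compatible* if $C\in t'$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathrm{cl}$. It *supports* $\exists r.C$ if $C\in t'$. All edges in models of $\mathcal T$ are compatible. Induction on concepts gives a converse.

- **(S4)** Let the nodes of a graph be labelled with types, so that all edges are compatible and each $\exists r.C$ in the label of a node is supported by one of its edges. Interpret concept names according to the labels. Then the graph is a model of $\mathcal T$ in which each node has its label as its type.

In particular, the graph $\mathcal U$ of all types and all compatible edges is a model of $\mathcal T$.

### 2.2 Learning in Description Logics

**Definition 1 (learning problem).** *A* learning problem *$\mathcal L$ consists of a vocabulary, a knowledge base $\mathcal K$ over it, and non-empty sets $E^+$ and $E^-$ of individuals of $\mathcal K$. A* solution *is a concept $C$ over the vocabulary with $\mathcal K\models C(a)$ for all $a\in E^+$ and $\mathcal K\not\models C(b)$ for all $b\in E^-$.*

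This is the problem of [11], with the target name left implicit. The vocabulary matters, as a variant of [9, Example 3] shows. Take $\mathcal T=\{\top\sqsubseteq\exists r.\top\}$, $\mathcal A=\{r(a,a),r(b,b')\}$, $E^+=\{a\}$ and $E^-=\{b\}$. If $r$ is the only name, then all elements of all models are bisimilar and there is no solution. With a helper name $X$, the concept $X\to\exists r.X$ is a solution.

Throughout, $m$ is the number of individuals, and $n$ is the number of symbols of $\mathcal L$, where a name counts as one symbol and $\forall$ is expanded as above. Thus $m\le n$, there are at most $2^n$ types, and $|\hat t|=O(n^2)$. We put
$$B=2^n n^m .$$
Let $\|\mathcal L\|$ be the length of $\mathcal L$ when it is written symbol by symbol in binary. Distinct individuals need distinct codes, so $n+m\log m=O(\|\mathcal L\|)$. Since $n^m\le m^m e^n$, we have $B=2^{O(\|\mathcal L\|)}$. All constants hidden in $O(\cdot)$ are absolute.

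A *downward refinement operator* maps each concept to a set of concepts that it subsumes.

## 3 Bounding the Length of Solutions

**Theorem 1 (Length Theorem).**

1. *There is a constant $\gamma$ such that every solvable learning problem $\mathcal L$ has a solution of length at most $B^\gamma=2^{O(\|\mathcal L\|)}$.*
2. *For every $k\ge1$ there is a solvable learning problem of $O(k)$ bits, with four concept names, two role names and two individuals, all of whose solutions have role depth at least $k2^k$.*

We first show that solvability amounts to the existence of reduced models in which no positive example matches a negative one. We then shrink these models. This is the difficult step. Deleting edges can make elements bisimilar, and identifying them can create a match. Adding edges to keep them apart can create a match as well.

### 3.1 Characterising Solvability

For an individual $a$, let $\mathrm{Ind}_a$ be the set of individuals reachable from $a$ along role assertions, including $a$.

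**Definition 2 (match, witness).** *Let $\mathcal I$ be a model of $\mathcal T$. A* match *of $a$ at $x$ is a map $h:\mathrm{Ind}_a\to\Delta^{\mathcal I}$ such that*

- *$h(a)=x$,*
- *$(h(c),h(c'))\in r^{\mathcal I}$ for all $r(c,c')\in\mathcal A$ with $c\in\mathrm{Ind}_a$, and*
- *some model $\mathcal J$ of $\mathcal K$ has $\mathrm{tp}(c^{\mathcal J})=\mathrm{tp}(h(c))$ for all $c\in\mathrm{Ind}_a$.*

*A* witness *for $b\in E^-$ is a finite reduced model $\mathcal I$ of $\mathcal K$ in which no $a\in E^+$ has a match at $b^{\mathcal I}$.*

**Lemma 1 (matches preserve entailed concepts).** *If $a$ has a match at $x$ in $\mathcal I$ and $\mathcal K\models C(a)$, then $x\in C^{\mathcal I}$.*

*Proof.* Let $h$ and $\mathcal J$ be as in Definition 2, and form the disjoint union of $\mathcal I$ and $\mathcal J$. Interpret each $c\in\mathrm{Ind}_a$ as $h(c)$, and all other individuals as in $\mathcal J$. For each $r(c,c')\in\mathcal A$ with $c\notin\mathrm{Ind}_a$ and $c'\in\mathrm{Ind}_a$, add an $r$-edge from $c^{\mathcal J}$ to $h(c')$. It is compatible because $h(c')$ and $c'^{\mathcal J}$ have the same type. By (S4) all types are unchanged, so we obtain a model of $\mathcal K$. In it, $x$ satisfies $C$. No edge leaves $\mathcal I$, so $x\in C^{\mathcal I}$. ∎

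The *distance* of an element in a model of $\mathcal K$ is the length of a shortest path to it from an individual. Matches at an individual only involve elements of distance less than $m$. This suggests the following notion.

**Definition 3 (cover).** *A* $\lambda$-cover *of a model $\mathcal I$ of $\mathcal K$ is a finite model $\mathcal I'$ of $\mathcal K$, with a set $V\subseteq\Delta^{\mathcal I'}$ and a map $g:V\to\Delta^{\mathcal I}$, such that:*

1. *$V$ contains all elements of distance at most $m$, and $g$ preserves types and individuals.*
2. *If $u$ has distance less than $m$ and $(r,v)\in\mathrm{out}(u)$, then $(r,g(v))\in\mathrm{out}(g(u))$.*
3. *Each element of $V$ is distinguished from each other one by a concept of length at most $\lambda$.*

**Lemma 2 (from covers to concepts).** *Let $\mathcal I'$ be a $\lambda$-cover of a witness $\mathcal I$ for $b$. There is a concept $C_b$, of length polynomial in $n$, $|V|$ and $\lambda$, that is entailed for all $a\in E^+$ and fails at $b^{\mathcal I'}$. Moreover, the quotient of $\mathcal I'$ is a witness for $b$.*

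*Proof.* Let $D_{uv}$ distinguish $u$ from $v$ as in condition 3. For $u\in V$ put
$$\chi_u=\widehat{\mathrm{tp}(u)}\sqcap\mathop{\sqcap}_{v\in V\setminus\{u\}}(D_{uv}\sqcap\neg D_{vu}).$$
Then $u$ satisfies $\chi_u$, and these concepts are pairwise disjoint in every interpretation.

For $a\in E^+$ and $c\in\mathrm{Ind}_a$, let $w_{a,c}$ be the role word of a shortest path from $a$ to $c$ in $\mathcal A$. These are at most $m^2$ words, each shorter than $m$. Let $\delta$ be the conjunction of $\chi_{b^{\mathcal I'}}$ and all concepts
$$\forall w_{a,c}.\Big(\chi_u\to\forall r.\bigsqcup_{(r,v)\in\mathrm{out}(u)}\chi_v\Big), \tag{1}$$
where $r\in N_R$ and $u$ has distance less than $m$. Put $C_b=\neg\delta$. Its length is as claimed.

Every $w_{a,c}$-successor $u'$ of $b^{\mathcal I'}$ lies in $V$ and satisfies $\chi_u$ only for $u=u'$. Hence $\delta$ holds at $b^{\mathcal I'}$.

Now suppose that $a^{\mathcal J}\in\delta^{\mathcal J}$ for some $a\in E^+$ and some model $\mathcal J$ of $\mathcal K$. By induction on $|w_{a,c}|$, using (1), each $c^{\mathcal J}$ with $c\in\mathrm{Ind}_a$ satisfies $\chi_u$ for some $u$ of distance at most $|w_{a,c}|$. This $u$ is unique; call it $h(c)$. It has the type of $c^{\mathcal J}$, and $h(a)=b^{\mathcal I'}$. By (1) and uniqueness, $h$ preserves the role assertions on $\mathrm{Ind}_a$. So $g\circ h$ is a match of $a$ at $b^{\mathcal I}$, a contradiction. Thus $C_b$ is entailed for all $a\in E^+$.

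Finally, $C_b$ fails at $b$ in the quotient of $\mathcal I'$, which is therefore a witness by Lemma 1. ∎

**Proposition 1 (solvability).** *A learning problem is solvable iff every $b\in E^-$ has a witness.*

*Proof.* By (S3) and (S2), a solution fails at $b$ in some finite reduced model of $\mathcal K$. This model is a witness by Lemma 1. Conversely, by (S1) a witness is a $\lambda$-cover of itself for some $\lambda$. The conjunction of the concepts $C_b$ from Lemma 2 is then a solution. ∎

### 3.2 Constructing Markers

It remains to find small covers. We begin by examining how much freedom a type leaves.

An edge of $t$ in $\mathcal U$ is *optional* if every existential restriction in $t$ is supported by some other edge of $t$ in $\mathcal U$. A type is *flexible* if it has a path in $\mathcal U$, possibly empty, to a type with an optional edge. Otherwise it is *rigid*. An element is flexible or rigid according to its type.

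**Lemma 3 (rigid elements).** *In a model of $\mathcal T$, successors of rigid elements are rigid, and rigid elements of the same type are bisimilar.*

*Proof.* The first claim holds because edges of models are compatible. Let $x$ have a rigid type $t$, and let $(r,t')$ be an edge of $t$ in $\mathcal U$. It is the only edge supporting some $\exists r.C\in t$, so $x$ has an $r$-successor of type $t'$. Thus the types of the $r$-successors of $x$ are exactly the $r$-successors of $t$ in $\mathcal U$. Having the same rigid type is therefore a bisimulation. ∎

We fix the parameters
$$\ell=\lceil2\log_2n\rceil,\qquad d=2^\ell,\qquad H=m+\ell+1,\qquad M=m\,d^{H+1},\qquad q=M^2 .$$
Then $n^2\le d<2n^2$ and $\log M=O(n\log n)$. After increasing $n$ to a suitable constant if necessary, we have
$$M<q\le2^{\,d-n-1}. \tag{2}$$
Also $M=n^{O(m)}2^{O(\log^2n)}=B^{O(1)}$. We call a concept *short* if its length is $B^{O(1)}$.

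The next lemma shows that a type with a logarithmically long flexible path has many realisations that are easy to tell apart.

**Lemma 4 (markers).** *Let $t$ have a path of length $\ell+1$ in $\mathcal U$ to a flexible type. Then there are a model $\mathcal G_t$ of $\mathcal T$ with $B^{O(1)}$ elements, elements $x_1,\dots,x_q$ of type $t$ in it, and short concepts $\xi_1,\dots,\xi_q,F$ such that:*

1. *$x_i$ satisfies $\xi_i$, and the $\xi_i$ are pairwise disjoint in every interpretation.*
2. *Each $x_i$ has a path to an instance of $F$, and all such paths have length at most $2^n+\ell+1$.*

*Proof.* Write the given path as $t=t_{\ell+1},t_\ell,\dots,t_0$, with role $r_j$ on the edge from $t_j$ to $t_{j-1}$. We start with $\mathcal U$ and add nodes whose edges lead to existing nodes. This does not affect the concepts satisfied by existing nodes.

For $j=0,\dots,\ell+1$ we build a *level* $y_1,\dots,y_k$ of nodes of type $t_j$. It comes with pairwise disjoint concepts $\zeta_1,\dots,\zeta_k$ that imply $\hat t_j$, such that $y_i$ satisfies $\zeta_i$. The first node $y_1$ will have a path to an instance of $F$.

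*Level 0.* Take a shortest path $t_0=s_0,\dots,s_e$ in $\mathcal U$ to a type with an optional edge $(r,s')$. Let $w$ be its role word; note that $e<2^n$. The concept
$$F=\hat s_e\sqcap\neg\exists r.\hat s'$$
fails everywhere in $\mathcal U$. Add a node $u_e$ of type $s_e$ with all edges of $s_e$ except $(r,s')$. For $i=e-1,\dots,0$, add a node $u_i$ of type $s_i$ with all edges of $s_i$, and with a further edge to $u_{i+1}$ labelled by the corresponding role of $w$. By (S4) these nodes have the stated types. Level 0 consists of $u_0$ and the node $t_0$ of $\mathcal U$, with the concepts $\hat t_0\sqcap\exists w.F$ and $\hat t_0\sqcap\neg\exists w.F$.

*Level $j>0$.* Let $y_1,\dots,y_k$ be level $j-1$. For non-empty $Q\subseteq\{1,\dots,k\}$, let $y_Q$ be a node of type $t_j$ with the edges of $t_j$ in $\mathcal U$, except that $(r_j,t_{j-1})$ is replaced by the edges $(r_j,y_i)$ for $i\in Q$. Again (S4) applies. The other $r_j$-successors of $y_Q$ do not have type $t_{j-1}$, so $y_Q$ satisfies
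$$\zeta_Q=\hat t_j\sqcap\mathop{\sqcap}_{i\in Q}\exists r_j.\zeta_i\sqcap\mathop{\sqcap}_{i\notin Q}\neg\exists r_j.\zeta_i .$$
These concepts are pairwise disjoint.

For $j\le\ell$ we add $y_Q$ for $2k-1\le2^k-1$ different sets $Q$, the first of which contains 1. So level $j$ has $2^j+1$ nodes, and level $\ell$ has $d+1$. For the last level we use $q\le2^d$ different sets that all contain 1. This gives the $x_i$ and $\xi_i$.

The concepts of level 0 have length $O(2^n)$. Each level multiplies this bound by $O(d)$, so the $\xi_i$ have length $2^{O(n)}$. There are $O(2^n+d+q)$ nodes.

Each $x_i$ reaches $u_e$, which satisfies $F$. No edge leaves $\mathcal U$, so a path to an instance of $F$ uses only added nodes. It therefore descends through the levels and then along $u_0,\dots,u_e$, and has length at most $\ell+1+e$. ∎

### 3.3 Shrinking a Witness

**Proposition 2 (small covers).** *Every finite reduced model $\mathcal I$ of $\mathcal K$ has a $\lambda$-cover $\mathcal I'$ such that $\lambda$ and $|\Delta^{\mathcal I'}|$ are $B^{O(1)}$.*

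We split $\mathcal I$ into two parts. Elements with long flexible paths are unravelled into trees, whose leaves receive markers. The other flexible elements form an acyclic graph. They are kept apart by giving them different small sets of edges.

*Proof.* For flexible $x\in\Delta^{\mathcal I}$, let $\mathrm{ht}(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of paths from $x$ to flexible elements. For rigid $x$ put $\mathrm{ht}(x)=-1$. By Lemma 3, heights never increase along edges, and they strictly decrease along the edges of $x$ if $0\le\mathrm{ht}(x)<\infty$. As $\mathcal I$ is reduced, it has at most one element of each rigid type.

*Step 1: selecting edges.* For flexible $x$, let $R(x)\subseteq\mathrm{out}(x)$ consist of

- one supporting edge for each existential restriction in $\mathrm{tp}(x)$,
- the edge $(r,c'^{\mathcal I})$ for each $r(c,c')\in\mathcal A$ with $c^{\mathcal I}=x$, and
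- one edge to a successor of maximal height, if $x$ has a successor.

Then $|R(x)|\le n+1$. Choose a *pool* $O(x)$ with $R(x)\subseteq O(x)\subseteq\mathrm{out}(x)$ and $|O(x)|=\min(d,|\mathrm{out}(x)|)$.

*Step 2: the upper part.* A *branch of depth $i$*, where $0\le i\le m$, is a sequence $u=z_0(r_1,z_1)\dots(r_i,z_i)$ such that

- $z_0$ interprets an individual,
- $(r_j,z_j)\in R(z_{j-1})$ for $1\le j\le i$, and
- $\mathrm{ht}(z_j)\ge H-j$ for $0\le j\le i$.

Put $g(u)=z_i$. Branches of depth $m$ are called *tips*. By following edges to successors of maximal height, every branch extends to a tip. A tip $p$ has $\mathrm{ht}(g(p))\ge\ell+1$, so Lemma 4 applies to the type of $g(p)$.

*Step 3: the lower part.* Let $W\subseteq\Delta^{\mathcal I}$ be the least set that is closed under pool edges of flexible elements and contains

- all rigid elements,
- each $c^{\mathcal I}$ of height less than $H$, and
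- each $y$ with $(r,y)\in R(g(u))$ and $\mathrm{ht}(y)<H-i-1$, for a branch $u$ of depth $i<m$.

All members of $W$ have height less than $H$. Every branch is a path of at most $H$ pool edges from an individual, and every flexible member of $W$ is the end of such a path. There are at most $2md^H$ such paths. So branches and flexible members of $W$ together number at most $4md^H\le M$.

We now assign an edge set $\mathrm{out}'(x)$ to each $x\in W$. If $x$ is rigid or has at most $d$ edges, put $\mathrm{out}'(x)=\mathrm{out}(x)$. Two such elements of the same type get different sets, since otherwise they would be bisimilar in $\mathcal I$. Treat the remaining elements one at a time. For each of them there are at least $2^{d-n-1}>M$ sets between $R(x)$ and $O(x)$, by (2). Choose one that has not been given to another flexible element. In the end, distinct members of $W$ of the same type have different edge sets.

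*Step 4: the cover.* Let $V$ be the disjoint union of $W$ and the set of branches, with $g(x)=x$ on $W$. Label each $v\in V$ with $\mathrm{tp}(g(v))$. The domain of $\mathcal I'$ consists of $V$ and a disjoint copy of $\mathcal G_t$ for each label $t$ of a tip. An individual $c$ is interpreted as the branch $c^{\mathcal I}$ of depth 0 if $\mathrm{ht}(c^{\mathcal I})\ge H$, and as $c^{\mathcal I}\in W$ otherwise. The elements of $V$ have the following edges.

- Each $x\in W$ has the edges $\mathrm{out}'(x)$.
- A branch $u$ of depth less than $m$ has one $r$-edge for each $(r,y)\in R(g(u))$. It leads to $u(r,y)$ if this is a branch, and to $y\in W$ otherwise.
- If $r(c,c')\in\mathcal A$ and $c^{\mathcal I'}$ is a branch, then $c^{\mathcal I'}$ also has an $r$-edge to $c'^{\mathcal I'}$.
- A tip $p$ with label $t$ has the same edges as the element $x_{i(p)}$ of $\mathcal G_t$. The index $i(p)$ is chosen in Step 5.

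By (S4), $\mathcal I'$ is a model of $\mathcal T$ in which labels are types. The concept assertions therefore hold. Role assertions starting in a branch hold by construction. Those starting in $x\in W$ also end in $W$, because heights do not increase, and their edges belong to $\mathrm{out}'(x)$. So $\mathcal I'$ is a model of $\mathcal K$, and it has $B^{O(1)}$ elements. By construction:

> $(\ast)$ Only tips have edges that leave $V$. The only edges into a branch of positive depth come from its parent, and all edges into branches of depth 0 come from branches of depth 0.

Hence tips have distance $m$, and conditions 1 and 2 of Definition 3 hold.

*Step 5: choosing the markers.* A tip $p$ is bisimilar to $x_{i(p)}$, so it satisfies the corresponding concept of Lemma 4, which we call $\xi_p$. Choose the indices $i(p)\in\{1,\dots,q\}$ independently and uniformly at random.

Let $v\in V$ be a flexible element from which $p$ is not reachable. By $(\ast)$, this condition does not depend on the indices. Once the other indices are fixed, the concepts satisfied by $v$ do not depend on $i(p)$. Since the $q$ candidates for $\xi_p$ are disjoint, $v$ satisfies $\xi_p$ with probability at most $1/q$. There are fewer than $M^2=q$ such pairs $(p,v)$. So we can fix the indices such that $v$ fails $\xi_p$ for all of them.

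It remains to verify condition 3. Negation reverses the direction in which a concept distinguishes, so one direction per pair suffices.

*Claim 1. A tip $p$ is distinguished from every other $v\in V$ by a short concept.*

If $v$ is rigid, the types differ. If $v$ is flexible and does not reach $p$, use $\xi_p$. Otherwise, by $(\ast)$, there is a path from $v$ to $p$ whose role word $w'$ satisfies $1\le|w'|\le2m$. Let $F$ be the concept of Lemma 4 for the type of $p$, and let $w$ be the role word of a longest path from $p$ to an instance of $F$. Then $\exists w'w.F$ holds at $v$ and fails at $p$. It is short by item 2 of Lemma 4.

*Claim 2. A branch $u$ is distinguished from every other $v\in V$ by a short concept.*

Let $u$ have depth $i$. If $v$ is a branch, we may assume by symmetry that its depth is at most $i$. Extend $u$ to a tip $p$, and let $w$ be the role word of the $m-i$ added edges.

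By $(\ast)$, a path from $v$ needs at least $m-i$ steps to reach a tip. It reaches $p$ in exactly $m-i$ steps only if $v=u$. So all $w$-successors of $v$ lie in $V\setminus\{p\}$. Let $D$ be the conjunction of the concepts from Claim 1 that distinguish $p$ from the other elements of $V$. Then $\exists w.D$ is short, holds at $u$ and fails at $v$.

*Claim 3. Distinct $x,y\in W$ are distinguished by a short concept.*

We use induction on $h=\max(\mathrm{ht}(x),\mathrm{ht}(y))$, and write $\lambda_h$ for the length needed for pairs of height at most $h$. If the types differ, length $n+1$ suffices. This covers $h=-1$.

Otherwise both elements are flexible and have different edge sets, say $(r,z)\in\mathrm{out}'(x)\setminus\mathrm{out}'(y)$. The at most $d$ many $r$-successors $z'$ of $y$ in $\mathcal I'$ differ from $z$. They and $z$ have height less than $h$. By induction, let $D_{zz'}$ distinguish $z$ from $z'$. Then $\exists r.\mathop{\sqcap}_{z'}D_{zz'}$ distinguishes $x$ from $y$.

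Thus $\lambda_h=O(d)\cdot\lambda_{h-1}$. Since $h<H$, the length is at most $(n+1)\,O(d)^H=B^{O(1)}$. ∎

*Proof of Theorem 1, part 1.* By Proposition 1, each $b\in E^-$ has a witness. Proposition 2 and Lemma 2 give a short concept $C_b$. The conjunction of these at most $m$ concepts is a solution. ∎

### 3.4 Optimality of the Bound

For the lower bound, the TBox forces all elements to look alike until a binary counter overflows. To keep the vocabulary fixed, the counter is written along a role path.

*Proof of Theorem 1, part 2.* We use the concept names $\mathsf{First},\mathsf{Bit},\mathsf{Carry},\mathsf{Free}$ and the roles $r,s$. Define the abbreviations
$$P_0=\top,\qquad P_{j+1}=\forall r.(\neg\mathsf{First}\sqcap\neg\mathsf{Bit}\sqcap P_j),$$
$$\mathit{Init}=\mathsf{First}\sqcap\neg\mathsf{Bit}\sqcap\neg\mathsf{Carry}\sqcap P_{k-1},\qquad \mathit{In}=\mathsf{First}\sqcup\mathsf{Carry}.$$
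Let $X\Rightarrow_jY$ stand for the two axioms $X\sqsubseteq\forall r^j.Y$ and $\neg X\sqsubseteq\forall r^j.\neg Y$. The TBox is
$$\top\sqsubseteq\exists r.\top\sqcap\exists s.\top\sqcap\forall s.\mathit{Init},\qquad \mathsf{Free}\sqsubseteq\mathsf{First}\sqcap\mathsf{Carry},\qquad \mathsf{First}\Rightarrow_k\mathsf{First},$$
$$\mathit{In}\sqcap\mathsf{Bit}\Rightarrow_1\mathsf{Carry},\qquad (\mathit{In}\sqcap\neg\mathsf{Bit})\sqcup(\neg\mathit{In}\sqcap\mathsf{Bit})\Rightarrow_k\mathsf{Bit}.$$
Let $\mathcal A=\{s(a,a),s(a,b)\}$, $E^+=\{a\}$ and $E^-=\{b\}$. This problem has $O(k)$ bits.

An element is *at position $j$* if it is an $r^j$-successor of an instance of $\mathit{Init}$. By induction on $j$, the position determines the following values.

- $\mathsf{First}$ holds iff $k$ divides $j$.
- The values of $\mathsf{Bit}$ in the block of positions $ik,\dots,ik+k-1$ spell $i\bmod2^k$, lowest bit first.
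- $\mathsf{Carry}$ holds iff $j>0$ and all bits in the block of position $j-1$, up to and including that position, are 1.

So $\mathsf{Free}$ fails at all positions below $L=k2^k$, and is permitted at position $L$.

*The problem is solvable.* Take two infinite $r$-chains $a_0,a_1,\dots$ and $b_0,b_1,\dots$ carrying these values. Let $\mathsf{Free}$ hold only at $b_L$. Add an $s$-edge from every element to $a_0$, and one from $a_0$ to $b_0$. With $a$ and $b$ interpreted as $a_0$ and $b_0$, this is a model of $\mathcal K$. For $D=\exists r^L.\mathsf{Free}$, the concept $D\to\exists s.D$ fails at $b_0$. It is entailed for $a$ because of $s(a,a)$, so it is a solution.

*All solutions are deep.* We claim that a concept of role depth $e$ has the same value at all elements at position $j$, in all models, whenever $j+e<L$. This holds for concept names by the above. It passes to quantified concepts, because every element at position $j$ has $r$-successors, all at position $j+1$, and $s$-successors, all at position 0. Both $a$ and $b$ are at position 0 in every model. So a concept of role depth less than $L$ is entailed for both or for neither. ∎

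## 4 The Learning Algorithm

Theorem 1 tells a search when it may stop. Conversion to negation normal form (NNF) at most doubles the length of a concept, so concepts longer than $2B^\gamma$ can be ignored.

We use the obvious operator on NNF concepts. The set $\rho(C)$ contains all concepts obtained from $C$ by replacing one occurrence of $\top$ with one of
$$\bot,\quad A,\quad\neg A,\quad\top\sqcap\top,\quad\top\sqcup\top,\quad\exists r.\top,\quad\forall r.\top\qquad(A\in N_C,\ r\in N_R).$$
All positions of $\top$ in an NNF concept are monotone, so $\rho$ is a downward refinement operator. It never decreases length, and it reaches every NNF concept from $\top$.

**Algorithm 1: learning algorithm**

1. Set $S=\{\top\}$.
2. While $S$ contains an unprocessed concept, choose a shortest such concept $C$ and mark it as processed. If $\mathcal K\models C(a)$ for all $a\in E^+$, then:
   - if $\mathcal K\not\models C(b)$ for all $b\in E^-$, return $C$;
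   - otherwise add to $S$ all $D\in\rho(C)\setminus S$ with $|D|\le2B^\gamma$.
3. Return "no solution".

**Theorem 2 (total correctness).** *Algorithm 1 terminates on every learning problem $\mathcal L$, in time $2^{2^{O(\|\mathcal L\|)}}$. If $\mathcal L$ is solvable, it returns a shortest solution in NNF. Otherwise it returns "no solution". No cut-off of the form $2^{o(\|\mathcal L\|)}$ in place of $2B^\gamma$ preserves correctness.*

*Proof.* There are $n^{O(B^\gamma)}$ concepts within the cut-off. Each is processed at most once, with instance checks that take time exponential in a polynomial in $B$. This gives termination and the time bound. Any concept returned is a solution.

Let $C^*$ be a shortest NNF solution. By Theorem 1, $|C^*|\le2B^\gamma$. Take a refinement chain from $\top$ to $C^*$. Its members are no longer than $C^*$ and subsume $C^*$, so they are entailed for all positive examples. Until a solution is returned, the first unprocessed member of this chain lies in $S$. Hence the algorithm returns a solution before it processes any concept longer than $C^*$.

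The last claim follows from part 2 of Theorem 1. ∎

## 5 Complexity of the Learning Problem

Solvability can be decided without enumerating concepts. Such a test can be run before any learner that terminates on solvable problems, which makes that learner terminate on all inputs.

**Theorem 3 (complexity).**

1. *Deciding whether a learning problem is solvable is NExpTime-complete. Hardness holds for a fixed vocabulary and TBox, atomic ABoxes and a single negative example.*
2. *For the empty TBox and atomic ABoxes, with the vocabulary part of the input, the problem is $\Sigma_2^p$-complete.*

Both hardness proofs use positive examples as forbidden patterns. A *pattern* is an atomic ABox $Q_a$ in which every individual is reachable from the *root* $a$. It *occurs at $x$* in $\mathcal I$ if some map into $\mathcal I$ preserves its assertions and sends $a$ to $x$.

**Lemma 5 (patterns).** *Let $E^-=\{b\}$. Let $\mathcal A$ be the union of an ABox $\mathcal A_0$ containing $b$ and patterns $Q_a$ for $a\in E^+$, where no two of these parts share an individual. Suppose that $\mathcal K$ is consistent. Then the problem is solvable iff $(\mathcal T,\mathcal A_0)$ has a finite reduced model in which no pattern occurs at $b$.*

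*Proof.* In a model of $\mathcal K$, the matches of $a$ are exactly the occurrences of $Q_a$. Indeed, matches preserve concept assertions, and an occurrence can be used to reinterpret the individuals of $Q_a$. So a witness is a model as required.

Conversely, take the disjoint union of such a model with a finite model of $\mathcal K$, using the latter to interpret the individuals of the patterns. Passing to the quotient leaves the part reachable from $b$ unchanged up to isomorphism. The quotient is therefore a witness. Now apply Proposition 1. ∎

### 5.1 General and Fixed TBoxes

*Proof of Theorem 3, part 1.* By Propositions 1 and 2 and Lemma 2, a problem is solvable iff every $b\in E^-$ has a witness with $B^{O(1)}$ elements. We guess these interpretations and check that they are reduced models of $\mathcal K$. We then run through the $B^{O(m)}$ candidate matches $h$. The third condition of Definition 2 is a consistency test for $\mathcal K$ extended by the assertions $\widehat{\mathrm{tp}(h(c))}(c)$. This knowledge base has polynomial size, so the whole verification takes exponential time.

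For hardness we use dependency quantified Boolean formulas. An instance consists of a CNF $\varphi(x_1,\dots,x_k,y_1,\dots,y_l)$ and sets $D_1,\dots,D_l\subseteq\{1,\dots,k\}$. It is *true* if there are functions $f_j:\{0,1\}^k\to\{0,1\}$, with $f_j$ depending only on the coordinates in $D_j$, such that $\varphi(\alpha,f_1(\alpha),\dots,f_l(\alpha))$ holds for all $\alpha$. Deciding truth is NExpTime-complete [14].

We assume that $k,l\ge1$ and that no clause contains complementary literals. Let $\alpha|_j$ be $\alpha$ with the coordinates outside $D_j$ set to 0. The fixed TBox is
$$\begin{aligned}
\mathsf{Bit}_0&\equiv\neg\mathsf{Bit}_1\\
\mathsf{Node}&\sqsubseteq\exists r.(\mathsf{Node}\sqcap\mathsf{Bit}_0)\sqcap\exists r.(\mathsf{Node}\sqcap\mathsf{Bit}_1)\sqcap\exists s.\mathsf{Node}\sqcap\exists p.\mathsf{Letter}\\
\mathsf{Letter}&\sqsubseteq\neg\mathsf{Node}\sqcap\neg\mathsf{End}\sqcap\exists r.\top\sqcap\forall r.(\mathsf{Letter}\sqcup\mathsf{End})\sqcap\forall s.\bot\sqcap\forall p.\bot\\
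\mathsf{End}&\sqsubseteq\neg\mathsf{Node}\sqcap\mathsf{Bit}_0\sqcap\forall r.\bot\sqcap\forall s.\bot\sqcap\forall p.\bot
\end{aligned}$$
and the vocabulary consists of its names.

An element *spells* $\omega\in\{0,1\}^k$ if its $r^{i-1}$-successors all satisfy $\mathsf{Letter}\sqcap\mathsf{Bit}_{\omega_i}$ for $1\le i\le k$, and its $r^k$-successors all satisfy $\mathsf{End}$. In a model of the TBox, two elements that spell words are bisimilar iff the words are equal. So in a reduced model each word is spelled by at most one element.

A *$j$-stem* is a path
$$a\xrightarrow{r}c_1\xrightarrow{r}\cdots\xrightarrow{r}c_k\xrightarrow{s}v_1\xrightarrow{s}\cdots\xrightarrow{s}v_j$$
of individuals labelled $\mathsf{Node}$. A *$(j,i)$-probe* continues a $j$-stem by $v_j\xrightarrow{p}z_1\xrightarrow{r}\cdots\xrightarrow{r}z_i$, with $z_1,\dots,z_{i-1}$ labelled $\mathsf{Letter}$. Let $\mathcal A_0=\{\mathsf{Node}(b)\}$, and take the following polynomially many patterns.

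- **(P1)** For each clause, an $l$-stem. In it, $c_i$ is labelled $\mathsf{Bit}_\beta$ if $x_i=\beta$ falsifies a literal of the clause, and $v_j$ is labelled $\mathsf{Bit}_\beta$ if $y_j=\beta$ does.
- **(P2)** For each $j$, the $(j,i)$-probes with the following further labels:
  - $\mathsf{End}(z_i)$, for $2\le i\le k$;
  - $\mathsf{Letter}(z_i)$, for $i=k+1$;
  - $\mathsf{Letter}(z_i)$ and $\mathsf{Bit}_1(z_i)$, for $i\le k$ with $i\notin D_j$;
  - $\mathsf{Letter}(z_i)$, $\mathsf{Bit}_{1-\beta}(z_i)$ and $\mathsf{Bit}_\beta(c_i)$, for $i\in D_j$ and $\beta\in\{0,1\}$.
- **(P3)** For each $j$, two $j$-stems that share only the root. Their last individuals are labelled $\mathsf{Bit}_0$ and $\mathsf{Bit}_1$ respectively, and have $p$-edges to one common individual labelled $\mathsf{Letter}$.

To see that $\mathcal K$ is consistent, let $\mathcal I_5$ have two nodes and two letters, one of each with either bit, and one end element. It has all $r$- and $s$-edges between nodes, all $p$-edges from nodes to letters, and all $r$-edges from letters to letters and to the end element. This is a model of the TBox into which $\mathcal A_0$ and all patterns map. So Lemma 5 applies.

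Suppose that no pattern occurs at $b$ in some finite reduced model. For each $\alpha$, choose a path of nodes from $b$ that has the shape of an $l$-stem and carries the bits $\alpha$ on $c_1,\dots,c_k$. Let $f_j(\alpha)$ be the bit of its element $v_j$. By (P1), all clauses are satisfied.

Choose a letter among the $p$-successors of $v_j$. By the TBox and (P2), induction on $i$ shows that it spells $\alpha|_j$. If $\alpha|_j=\alpha'|_j$, the letters chosen for $\alpha$ and $\alpha'$ therefore coincide, and (P3) gives $f_j(\alpha)=f_j(\alpha')$. So the instance is true.

Conversely, let $f_1,\dots,f_l$ be given. Take a binary $r$-tree of nodes of depth $k$ with root $b$, in which the path to leaf $\alpha$ carries the bits $\alpha$. Attach to this leaf an $s$-chain of nodes with the bits $f_1(\alpha),\dots,f_l(\alpha)$. Give the $j$th node of the chain a $p$-edge to an $r$-chain spelling $\alpha|_j$. Satisfy all remaining existential restrictions by edges into $\mathcal I_5$. Stems and probes starting at $b$ never use these last edges.

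Now pass to the quotient. Paths in the quotient lift to paths with the same labels, so (P1) and (P2) do not occur at $b$. An occurrence of (P3) would give $\alpha,\alpha'$ with $f_j(\alpha)\ne f_j(\alpha')$ such that the chains for $\alpha|_j$ and $\alpha'|_j$ are bisimilar. Then $\alpha|_j=\alpha'|_j$, which is impossible. By Lemma 5 the problem is solvable. ∎

### 5.2 The Empty TBox

*Proof of Theorem 3, part 2.* Types are now just sets of concept names. A match of $a$ is a map that preserves the assertions on $\mathrm{Ind}_a$ and sends $a$ to the given element. For membership in $\Sigma_2^p$ it thus suffices to show that witnesses of polynomial size exist. By Lemma 2, it is enough to cover a given witness $\mathcal I$ by a model of polynomial size. In this proof, the *height* of an element is the supremum of the lengths of all paths from it. It is invariant under bisimulation.

*Lower part.* Start with the set $W$ of all $c^{\mathcal I}$ of height less than $m$. For $h=m-1,\dots,1$, let $X$ be the set of current members of $W$ of height $h$. We choose a set $Z$ of edges of members of $X$ such that

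- each $x\in X$ has an edge in $Z$ to an element of height $h-1$, and
- different sets $\mathrm{out}(x)$ with $x\in X$ have different intersections with $Z$.

We do this greedily, as in Bondy's theorem [3], meeting the first requirement before the second. Each added edge increases the number of distinct intersections of $Z$ with $\emptyset$ and the sets $\mathrm{out}(x)$. Hence $|Z|\le|X|$. Add the targets of $Z$ to $W$.

Each round adds at most $|X|$ elements, all of height below $h$. By induction, at most $m$ members have height at most $h$ when round $h$ begins, and at most $m$ have height 0 at the end. So $|W|\le m^2$.

Give $W$ the labels and edges induced by $\mathcal I$. By the first requirement, heights are preserved. We show by induction on height that bisimilar members of $W$ are equal. They have the same height and labels, and by induction the same edges in $W$. By the second requirement they have the same edges in $\mathcal I$. So they are equal, because $\mathcal I$ is reduced.

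*Upper part.* Let $z_1,\dots,z_e$ be the distinct elements $c^{\mathcal I}$ of height at least $m$. For each $i$, take a private copy of a path of length $m$ from $z_i$, and call its last element a tip. Attach a fresh chain of $3mi$ edges to this tip. Interpret $c$ as the start of the $i$th copy if $c^{\mathcal I}=z_i$, and add the edges that $\mathcal A$ requires from these elements.

Let $V$ consist of $W$ and the copied paths, and let $g$ map copies to their originals. This is a model of $\mathcal K$ with $O(m^3)$ elements. It satisfies $(\ast)$, with the elements of the copied paths as branches, and hence conditions 1 and 2 of Definition 3.

The $i$th tip has height $3mi$. Every other element of $V$ has height less than $m$, infinite height, or height $3mi'+j$ for some $i'$ and $0<j<2m$. So no tip is bisimilar to another element of $V$. By (S1) and the argument of Claim 2, all elements of $V$ are pairwise distinguishable. We have found the required cover.

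*Hardness.* Given a 3-CNF $\psi(X,Y)$, it is $\Sigma_2^p$-hard to decide whether some assignment $\alpha$ to $X$ makes $\psi(\alpha,Y)$ unsatisfiable [15]. Assume that $X\neq\emptyset$, that each variable occurs in $\psi$, and that each clause has three distinct variables. We use a single concept name $A$, and exactly the roles mentioned below. The ABox $\mathcal A_0$ contains

- $p_{x,\beta}(b,u_{x,\beta})$ and $q_x(e_\beta,u_{x,\beta})$, for $x\in X$ and $\beta\in\{0,1\}$;
- $r_\kappa(b,e_{\kappa,\sigma})$ and $s_i(e_{\kappa,\sigma},e_{\sigma(v_i)})$ for $i=1,2,3$, for each clause $\kappa$ with variables $v_1,v_2,v_3$ and each assignment $\sigma$ to them that satisfies $\kappa$.

There are three kinds of patterns:

1. $\{p_{x,\beta}(a,z),\,r(z,z')\}$, for all $x$ and $\beta$ and every role $r$;
2. $\{p_{x,0}(a,z),\,p_{x,1}(a,z)\}$, for all $x$;
3. one pattern containing $r_\kappa(a,z_\kappa)$ and $s_i(z_\kappa,z_{v_i})$ for all clauses $\kappa$ and their variables $v_i$, and $q_x(z_x,z'_x)$ and $A(z'_x)$ for all $x\in X$.

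Suppose that no pattern occurs at $b$ in a reduced model. Then $u_{x,0}$ and $u_{x,1}$ have no successors and are distinct. So exactly one of them, say $u_{x,\alpha(x)}$, is in $A$. A satisfying extension of $\alpha$ would give an occurrence of the third pattern, by sending each $z_v$ to the $e_\beta$ for the value $\beta$ of $v$. Hence $\psi(\alpha,Y)$ is unsatisfiable.

Conversely, let $\psi(\alpha,Y)$ be unsatisfiable. Read $\mathcal A_0$ as an interpretation in which $A$ holds exactly at the $u_{x,\alpha(x)}$, and take its quotient. Patterns of the first two kinds do not occur at $b$. The classes of $e_0$ and $e_1$ differ, because their $q_x$-successors disagree on $A$. An occurrence of the third pattern would send each $z_v$ to one of these two classes. It would thereby define an assignment that satisfies all clauses and agrees with $\alpha$. So there is no such occurrence, and Lemma 5 completes the proof. ∎

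## 6 Related Work

Refinement operators for description logics were studied by Badea and Nienhuys-Cheng [2] and by Lehmann and Hitzler [11,12]. Theorem 2 strengthens the correctness result of [11] by termination on unsolvable problems and by minimality of the output. Searching in order of length is not new. It is the principle of bounded fitting [4], which has been developed for $\mathcal{ALC}$ and its extensions with examples given as finite interpretations [6,7]. What we add is the point at which such a search can stop under open world semantics with a TBox, and the proof that this point is optimal up to the constant in the exponent.

The closest work is that on separability by Funk, Jung, Lutz, Pulcini and Wolter [5,9,10]. In their terms, our problem is non-projective weak separability without a signature restriction. With helper symbols, the $\mathcal{ALC}$ problem is NExpTime-complete [5], and PSpace-complete in data complexity [9]. The results of [5] depend on the helper symbols, as pointed out in [9]. For restricted signatures, again with helper symbols, the problem is 2ExpTime-complete [10].

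Without helper symbols, [9] proves NExpTime-completeness for $\mathcal{ALCI}$, in both combined and data complexity. Our rigid types are the analogue of the complete types used there. Proposition 1 is a finite variant of the bisimulation characterisation of non-projective separability in [10], and reading positive examples as queries goes back to [5]. The new step is Proposition 2. Without inverse roles an element sees only what lies ahead of it, so a marker cannot be used to tell its descendants apart. This is why our construction needs a separate lower part.

Counters are a standard tool for lower bounds. Comparing leaves of an exponential tree by a query is familiar from hardness proofs for query entailment with inverse roles [13]. In Section 5.1 the comparison is made possible instead by the identification of bisimilar elements.

## 7 Conclusions and Further Work

For $\mathcal{ALC}$ learning problems whose vocabulary contains the names of the knowledge base, shortest solutions have worst-case length $2^{\Theta(N)}$ in the number $N$ of input bits. A refinement search can therefore be made to terminate on all inputs without losing solvable problems. Solvability is NExpTime-complete, even for a fixed TBox, and $\Sigma_2^p$-complete for atomic ABoxes without a TBox.

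These are worst-case results, and we have not implemented the algorithm. Our proofs use that types are invariant under bisimulation, so they do not cover vocabularies that omit names of the knowledge base. Two questions for further work are whether the length bound extends to number restrictions, and whether a single fixed TBox can force solutions of exponential length.

## References

1. F. Baader, I. Horrocks, C. Lutz, and U. Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.
2. L. Badea and S.-H. Nienhuys-Cheng. A refinement operator for description logics. In *Proc. ILP*, 2000.
3. J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.
4. B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI*, 2023.
5. M. Funk, J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Learning description logic concepts: When can positive and negative examples be separated? In *Proc. IJCAI*, 2019.
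6. M. Funk, J. C. Jung, and T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. arXiv:2507.21752, 2025.
7. M. Funk, J. C. Jung, and T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.
8. V. Goranko and M. Otto. Model theory of modal logic. In *Handbook of Modal Logic*. Elsevier, 2007.
9. J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Logical separability of incomplete data under ontologies. In *Proc. KR*, 2020. Extended as: Logical separability of labeled data examples under ontologies. *Artificial Intelligence*, 313, 2022.
10. J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Separating data examples by description logic concepts with restricted signatures. In *Proc. KR*, 2021.
11. J. Lehmann and P. Hitzler. A refinement operator based learning algorithm for the $\mathcal{ALC}$ description logic. In *Proc. ILP*, 2007.
12. J. Lehmann and P. Hitzler. Concept learning in description logics using refinement operators. *Machine Learning*, 78:203–250, 2010.
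13. C. Lutz. The complexity of conjunctive query answering in expressive description logics. In *Proc. IJCAR*, 2008.
14. G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 41:957–992, 2001.
15. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.
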